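\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Prop}{Proposition}
\newtheorem{Cor}{Corollary}
\DeclareMathOperator{\tr}{tr}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{On the spectrum of Chatterjee's neighbor graphs and a sharp threshold for rank tests of independence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chatterjee's correlation compares observations that are adjacent in $X$. The symmetric tests of Zhang (2024) also compare observations that are adjacent in $Y$, but they use the two directions one at a time. We study the $4$-regular graph that contains both neighbor relations. First, for every copula with a density in $L^p$, $p>2$, we prove that its second eigenvalue converges to $2\sqrt3$ if R\'enyi's maximal correlation $\rho$ is at most $(\sqrt3-1)/2$, and to $1+2\rho+3/(1+2\rho)$ otherwise. This extends Friedman's theorem for this graph from independent to dependent variables. No smoothness is needed, the statement fails for $p<2$, and it has an analogue for every canonical correlation and every fixed number of neighbors. Second, the resulting test detects dependence that oscillates in both variables, at frequencies where the Chatterjee-Spearman, Chatterjee-Kendall, Hoeffding, Blum-Kiefer-Rosenblatt and Bergsma-Dassios tests all fail. Finally, in a random checkerboard model that oscillates on the scale of the sample spacings, we find the exact detection threshold for rank tests and show that the spectral test attains it. The eigenvalue limits extend to random vectors and do not depend on the Borel encoding used.
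\end{abstract}

\section{Introduction}
Consider independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of a pair $(X,Y)$ with continuous margins, and the problem of testing
\[
H_0: X\perp Y \qquad\text{against}\qquad H_a: X\not\perp Y
\]
from the ranks. Spearman's $S_n$, Kendall's $\tau_n$ and the quadrant correlation $Q_n$ look for a monotone trend. Hoeffding's $D_n$ \cite{Hoeffding}, Blum-Kiefer-Rosenblatt's $R_n$ \cite{BKR} and Bergsma-Dassios' $\tau_n^*$ \cite{BD} are omnibus statistics. So is Chatterjee's correlation \cite{chatterjee}, which is especially effective when $Y$ follows an oscillating function of $X$. Its local power was determined in \cite{ShiHan,auddy}, and \cite{LinHan,AzadkiaDette} improve that power by using a growing number of neighbors.

If $\pi(i)$ is the $Y$-rank of the observation with $X$-rank $i$, Chatterjee's statistic is
\[
\xi_n(X,Y)=1-\frac{3}{n^2-1}\sum_{i=1}^{n-1}|\pi(i+1)-\pi(i)|.
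\]
Zhang \cite{Zhang23,Zhang24} proved that under $H_0$ the statistics $\xi_n(X,Y)$, $\xi_n(Y,X)$ and any one of $S_n,\tau_n,Q_n$ are asymptotically independent and normal. Taking the maximum of the standardized components gives symmetric tests, such as the one based on
\[
\max\big\{|S_n|,\ \sqrt{5/2}\,\xi_n(X,Y),\ \sqrt{5/2}\,\xi_n(Y,X)\big\}.
\]

That work suggests three questions. First, its proof uses a graph that joins observations that are close in either order, while its tests inspect each order separately. What does the joint graph reveal about dependence? Second, a symmetric test should respond to a relation between $f(X)$ and $g(Y)$ when both $f$ and $g$ oscillate. How much oscillation can a rank test tolerate? Third, the simulations in \cite{Zhang24} show that encoding vectors as scalars can destroy the power of rank correlations. Can a statistic built from rank neighbors have a limit that is unaffected by the encoding?

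We answer these questions through the eigenvalues of the joint graph. Steinerberger \cite{Stein} proposed the second eigenvalue of this graph as a test of randomness for a sequence, and \cite{Korssjoen} explores it on many examples. Its null limit is given by Friedman's theorem \cite{Friedman}; see also \cite{Bordenave}. To our knowledge its limit under dependence has not been determined. The transition we find is of Kesten-Stigum type \cite{KS}. Such transitions are known for non-backtracking matrices of sparse graphs with independent edges \cite{BLM,SM}, and for testing in the two-block model \cite{MNS}. Those results do not cover a graph whose edges come from sorting one sample twice.

Our proof uses the characteristic polynomial method of \cite{BCG}. Its main cancellation adapts the column exchange that Coste, Lambert and Zhu \cite{CLZ} used for exchangeable directed graphs. For undirected regular graphs, a related method in \cite{MR} gives the spectral edge up to a constant factor. Here we need the exact edge, for an undirected graph under a general copula.

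Section 2 defines the statistic, gives its limit, compares it with other rank tests, establishes the detection threshold and treats random vectors. Section 3 discusses limitations. All proofs are in the Appendix.

\section{Method}
\subsection{The spectral statistic and its limit}
Call $w=(w_j)_{j\in\mathbb Z}$ \emph{admissible} if $w_0=0$, $w_{-j}=w_j$, $w_1\ge w_2\ge\dots\ge0$, $\sum_jw_j=1$, and $w_j=0$ for $|j|>M$, for some fixed $M$. Let $R_i^X,R_i^Y$ be the ranks of $X_i,Y_i$, and let $d(a,b)=\min(|a-b|,n-|a-b|)$. For $n>2M$ define
\[
H_n=W^X+W^Y,\qquad W^X_{ii'}=w_{d(R_i^X,R_{i'}^X)},\qquad W^Y_{ii'}=w_{d(R_i^Y,R_{i'}^Y)}.
\]
The eigenvalues of $H_n$ are $2=\lambda_0\ge\lambda_1\ge\dots\ge\lambda_{n-1}$. They depend only on the ranks and are symmetric in $X$ and $Y$. For the \emph{nearest neighbor weights} $w_{\pm1}=1/2$, the matrix $2H_n$ is the adjacency matrix of the $4$-regular graph in the abstract.

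Suppose the copula has a square-integrable density $c$. The operator with kernel $c$ has singular values $1=\rho_0\ge\rho_1\ge\rho_2\ge\cdots$. These are the canonical correlations, and $\rho_1=\sup_{f,g}\mathrm{Corr}(f(X),g(Y))$ is the maximal correlation \cite{Renyi}.

The link between $\lambda_l$ and $\rho_l$ is expressed through the random walk with step law $w$. For $|\zeta|<1$ let $G_j(\zeta)=\sum_{k\ge0}w^{*k}_j\zeta^k$, where $*$ is convolution, and put
\[
K_j=\frac{G_j}{G_0}\ \ (j\neq0),\qquad B=1-\frac1{G_0},\qquad \sigma_m=\sum_{j\ne0}K_j^m,\qquad \kappa=\sigma_1,\qquad \Lambda(\zeta)=\frac{1+B(\zeta)}{\zeta}.
\]

\begin{Lem}\label{lem1}
There is a unique $\zeta_*\in(0,1)$ with $\sigma_2(\zeta_*)=1$. On $(0,\zeta_*]$ the function $\kappa$ is strictly increasing and $\Lambda$ is strictly decreasing, and $\Lambda=2$ where $\kappa=1$. The number $\theta=1/\kappa(\zeta_*)$ satisfies $\theta<1$ and $\theta\le\sqrt{2w_1}$.
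\end{Lem}

Put $\lambda_*=\Lambda(\zeta_*)$. Define $\Psi(\rho)=\lambda_*$ for $\rho\le\theta$, and $\Psi(\rho)=\Lambda(\kappa^{-1}(1/\rho))$ for $\rho>\theta$. On $[\theta,1]$ this function increases strictly from $\lambda_*$ to $2$. Our first result is proved in Appendices A.1--A.7.

\begin{Thm}\label{thm1}
Let $w$ be admissible, and let the copula of $(X,Y)$ have a density $c\in L^p$ for some $p>2$. For every fixed $l\ge1$,
\[
\lambda_l\longrightarrow\Psi(\rho_l)\quad\text{in probability},
\]
and $\lambda_{n-1}\ge-\lambda_*-o_P(1)$. For the nearest neighbor weights, $\theta=(\sqrt3-1)/2$, $\lambda_*=\sqrt3$, and
\[
\Psi(\rho)=\frac12\left(1+2\rho+\frac3{1+2\rho}\right),\qquad\rho\ge\theta.
\]
The same limits hold if the sample of size $n$ has copula density $c(k_nu\bmod1,\,k_nv\bmod1)$, for any positive integers $k_n=o(n)$.
\end{Thm}

The formula has the following interpretation. A step to an $X$-neighbor keeps $X$ almost fixed and redraws $Y$ from its conditional law, and a step to a $Y$-neighbor does the reverse. Along alternating walks with weights $K_j$, each step multiplies the $l$th signal by $\rho_l\kappa$ and the noise variance by $\sigma_2$. An eigenvalue leaves the bulk exactly when the signal can persist while the noise decays.

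With equal weights on $M$ neighbors on each side, Lemma \ref{lem1} gives $\theta\le M^{-1/2}$. Thus every nonzero canonical correlation can be read from the spectrum with a bounded number of neighbors. By contrast, consistency of nearest neighbor smoothers, as used in \cite{ACE}, requires that number to diverge. The exponent $2$ in Theorem \ref{thm1} cannot be lowered (Appendix A.8).

\begin{Prop}\label{prop1}
For each $\varepsilon\in(0,1)$ there is a copula with $\rho_1=\varepsilon$, whose density lies in $L^p$ for all $p<2$, such that $\lambda_1\to2$ in probability for every admissible $w$.
\end{Prop}

\subsection{Comparison with other rank correlations}
Under $H_0$ the permutation $\pi$ is uniform, so $\lambda_1$ is distribution-free. The \emph{spectral test} rejects when $\lambda_1$ exceeds its upper $\alpha$ null quantile. The next theorem (Appendix A.9) separates it from all seven univariate tests in the simulation study of \cite{Zhang24}.

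\begin{Thm}\label{thm2}
Let $c\in L^p$, $p>2$, be a copula density with $\rho_1>\theta$. Suppose the sample has copula density $c(k_nu\bmod1,\,k_nv\bmod1)$, where $k_n/\sqrt n\to\infty$ and $k_n/n\to0$. At every level $\alpha\in(0,1)$ the power of the spectral test tends to $1$, whereas each of
\[
\sqrt nS_n,\quad\sqrt n\tau_n,\quad\sqrt nQ_n,\quad\sqrt n\xi_n(X,Y),\quad\sqrt n\xi_n(Y,X),\quad nD_n,\quad nR_n,\quad n\tau_n^*
\]
has the same limit law as under $H_0$.
\end{Thm}

By a union bound, the max-type tests of \cite{Zhang23,Zhang24} at level $0.05$ then have limiting power below $0.051$. An example is the density $1+\cos(2\pi k_n(u-v))$. Here $\rho_1=1/2$, and the nearest neighbor weights give $\lambda_1\to7/4>\sqrt3$.

For any fixed $\eta>0$, the region $\{\lambda_1>\lambda_*+\eta\}$ has null probability tending to $0$. It can therefore be added to the rejection region of any of these tests without changing its asymptotic size.

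\subsection{The detection threshold for rank tests}
Theorem \ref{thm1} covers all frequencies $o(n)$. At frequencies of order $n$, each oscillation contains a bounded number of observations on average, and detection may become impossible. We locate the boundary in a random checkerboard model.

Fix $\gamma>0$ and $0<\rho<1$. Let $f,g:[0,1]\to\{-1,1\}$ be independent. Each starts from a fair sign and changes sign at the points of a Poisson process of rate $\gamma n$. Given $f$ and $g$, draw the sample from the density proportional to
\begin{equation}\label{model}
1+\rho f(x)g(y),\qquad(x,y)\in[0,1]^2.
\end{equation}
The functions are not observed, and power is averaged over them.

\begin{Thm}\label{thm3}
Consider testing $H_0$ against model \eqref{model}.
\begin{itemize}
\item[(a)] If $\rho^2>2\gamma(1+\gamma)$, there are an admissible $w$ and an $\eta>0$ such that the test $\one\{\lambda_1>\lambda_*+\eta\}$ has size tending to $0$ and power tending to $1$.
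\item[(b)] If $\rho^2<2\gamma(1+\gamma)$, every sequence of rank tests with size tending to $0$ has power tending to $0$.
\end{itemize}
\end{Thm}

The proof (Appendix A.10) uses truncated geometric weights, which can be perturbed to rational ones. Knowledge of $(\gamma,\rho)$ is not needed. List the rational admissible weights, and reject if $\lambda_1-\lambda_*>1/m_n$ for one of the first $m_n$ of them. If $m_n\to\infty$ slowly enough, the size tends to $0$ by Theorem \ref{thm1}. This single sequence of tests succeeds throughout region (a), and against every dependent copula covered by Theorem \ref{thm1}.

\subsection{Random vectors}
Following \cite{survey,Zhang24}, random vectors can be encoded as scalars by Borel injections $\eta_1,\eta_2$, for example by interlacing binary digits. The encoded copula is typically very rough, which Theorem \ref{thm1} allows.

\begin{Cor}
Let $\mathbf X$ and $\mathbf Y$ be random vectors with atomless laws. Suppose their joint law has a density with respect to $P_{\mathbf X}\otimes P_{\mathbf Y}$ that lies in $L^p(P_{\mathbf X}\otimes P_{\mathbf Y})$ for some $p>2$. For any Borel injections $\eta_1,\eta_2$, the eigenvalues computed from $(\eta_1(\mathbf X_i),\eta_2(\mathbf Y_i))$ satisfy $\lambda_l\to\Psi(\rho_l(\mathbf X,\mathbf Y))$ in probability.
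\end{Cor}

Indeed, a Borel injection preserves the generated $\sigma$-field, and hence the $L^p$ norm of the density and the canonical correlations. For nonsingular jointly Gaussian vectors the hypothesis holds for $2<p<1+1/\rho_1$, and $\rho_1$ is the first linear canonical correlation.

\section{Discussion and conclusions}
Used together, the two neighbor relations behind $\xi_n(X,Y)$ and $\xi_n(Y,X)$ determine every canonical correlation above an explicit threshold. They detect alternatives that the two statistics miss, and in model \eqref{model} they reach the limit of what ranks can detect.

The results are asymptotic, and we have not studied finite samples numerically. Since $\Lambda'(\zeta_*)=0$, the gap $\Psi(\rho)-\lambda_*$ is quadratic in $\rho-\theta$, so large samples will be needed near the threshold. We make no claim of power against smooth alternatives at distance $n^{-1/2}$, and the spectral test is meant to be used together with the tests of \cite{Zhang24}. The endpoint $p=2$, the critical curve in Theorem \ref{thm3}, and the fluctuations of $\lambda_1$ remain open.

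\section*{Appendix}
\subsection*{A.1. Proof of Lemma \ref{lem1}}
For the walk with step law $w$, the function $K_j$ generates the time of the first visit to $j$, and $B$ generates the time of the first return to $0$. Both have nonnegative coefficients and are at most $1$ on $[0,1)$. Moreover $B(0)=0$, and $K_j$ vanishes at $0$ to order at least $|j|/M$. From $\sum_jG_j=(1-\zeta)^{-1}$ and $\sum_jG_j^2=(\zeta G_0)'$ we get
\begin{equation}\label{walk}
1+\kappa=\frac{1-B}{1-\zeta},\qquad\sigma_2=\zeta B'-B,\qquad\Lambda'=\frac{\sigma_2-1}{\zeta^2}.
\end{equation}
The walk is irreducible and recurrent, so $\sigma_2$ increases strictly from $0$ to $\infty$ on $[0,1)$. With \eqref{walk}, this gives all the claims except those on $\theta$. Conditioning on the first step gives $K_j\le w_1(1+\kappa)$. At $\zeta_*$ we therefore have $\kappa^2>\sigma_2=1$ and $1\le w_1\kappa(1+\kappa)\le2w_1\kappa^2$. \qed

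\medskip
We record three more facts. First, $K_j(\zeta)$ is nonincreasing in $|j|$ for $0\le\zeta<1$. Indeed,
\[
G=\sum_{k\ge0}\frac{\zeta^k\,(w+w_1\one_{\{0\}})^{*k}}{(1+\zeta w_1)^{k+1}},
\]
and convolutions of symmetric unimodal sequences are symmetric and unimodal.

Second, let $z_*=1/\lambda_*$ and $\mathbb D=\{|z|<z_*\}$. Iterate $\zeta\mapsto z(1+B(\zeta))$ starting from $0$. The iterates are power series in $z$ whose coefficients are nonnegative and increase, and their values at $z_*$ are at most $\zeta_*$. The limit $\zeta(z)$ is analytic on $\mathbb D$, has nonnegative coefficients, and solves $\zeta=z(1+B(\zeta))$. For $0<r<z_*$ we have $\Lambda(\zeta(r))=1/r$ and $\sigma_2(\zeta(r))<1$. Also $\zeta'(r)\to\infty$ as $r\uparrow z_*$, because $\Lambda'(\zeta_*)=0$.

Third, for the nearest neighbor weights write $\zeta=2x/(1+x^2)$ with $0<x<1$. Then $K_j=x^{|j|}$, $B=\zeta x$, $\kappa=2x/(1-x)$, $\sigma_2=2x^2/(1-x^2)$ and $\Lambda=(x^{-1}+3x)/2$. This gives the explicit formulas in Theorem \ref{thm1}.

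\subsection*{A.2. A general form of Theorem \ref{thm1}}
Regard $[0,1)$ as a circle, and put
\[
L=\lceil\log^2n\rceil,\qquad h=L^2/n,\qquad\phi_j(x)=\frac{e^{-|x|}|x|^{j-1}}{2(j-1)!}\quad(j\ge1).
\]
Let the sample be $(U_i,V_i)_{i\le n}$, with copula density $c_n$. Let $T_n$ be the operator with kernel $c_n$, and let $A_j$ be convolution with $n\phi_j(nx)\one\{|x|\le h\}$. For a vector $\mathbf j=(j_1,\dots,j_{2m})$ of positive integers put
\[
\Gamma_n(\mathbf j)=\tr\big(A_{j_1}T_nA_{j_2}T_n^*\cdots A_{j_{2m-1}}T_nA_{j_{2m}}T_n^*\big).
\]
We assume the following for large $n$.
\begin{itemize}
\item[(C1)] $\|c_n\|_p\le C_0$ for some fixed $2<p<\infty$.
\item[(C2)] For each $\varepsilon>0$ there are an integer $q$ and copula densities $a_n\le q$, of rank at most $q$ as kernels, with $\|c_n-a_n\|_2\le\varepsilon$.
\item[(C3)] There are $t\in(0,1]$ and a square-summable sequence $1\ge\rho_1\ge\rho_2\ge\dots\ge0$ such that $\Gamma_n(\mathbf j)\to1+t^{j_1+\dots+j_{2m}}\sum_{l\ge1}\rho_l^{2m}$ for every $m$ and $\mathbf j$.
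\end{itemize}
Write $\kappa_t=\sum_{j\ne0}t^{|j|}K_j$.

\begin{Thm}\label{thm4}
Assume (C1)--(C3), and fix $l\ge1$. Let $\zeta_l$ solve $\rho_l\kappa_t(\zeta_l)=1$ if $\rho_l\kappa_t(\zeta_*)>1$, and let $\zeta_l=\zeta_*$ otherwise. Then $\lambda_l\to\Lambda(\zeta_l)$ in probability. If $t=1$, then also $\lambda_{n-1}\ge-\lambda_*-o_P(1)$.
\end{Thm}

To deduce Theorem \ref{thm1}, take $c_n(u,v)=c(k_nu,k_nv)$, where $k_n=1$ is allowed. This preserves the $L^p$ norm and the singular values. Averaging $c$ over the cells of a fine $q\times q$ grid gives (C2). Translation is continuous in $L^2$ and $k_n/n\to0$, so $A_jT_n-T_n$ and $A_jT_n^*-T_n^*$ tend to $0$ in Hilbert-Schmidt norm. Hence (C3) holds with $t=1$.

Appendices A.3--A.7 prove Theorem \ref{thm4}. We write $[z^k]$ for the coefficient of $z^k$, and $C$ for constants that do not depend on $n$. Two operator facts are used repeatedly. A nonnegative kernel with both marginals at most $1$ is a contraction on $L^2$. The trace of a product of contractions is bounded by the product of the Hilbert-Schmidt norms of any two factors.

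\subsection*{A.3. A determinant identity}
Evaluate $K_j,G_0,B$ at $\zeta=\zeta(z)$. Let $K^X$ be the $n\times n$ matrix whose $(i,i')$ entry is $K_d$ if $d=d(R_i^X,R_{i'}^X)$ lies in $[1,ML]$, and $0$ otherwise. Define $K^Y$ in the same way, and put
\[
F_n(z)=\det(I-K^XK^Y)=\sum_{k\ge0}\Delta_kz^k,\qquad P_n(z)=\sum_{k\le L}\Delta_kz^k.
\]

\begin{Lem}\label{lem2}
Let $m_k=2[z^k]G_0(\zeta(z))$. For $n>2ML$ and $1\le k\le L$,
\[
\tr H_n^k=nm_k-k[z^k]\log P_n(z).
\]
\end{Lem}
\begin{proof}
Let $\equiv$ denote equality of power series through order $L$. A walk of at most $L$ steps cannot wrap around the cycle of ranks, so $(I-\zeta W^X)^{-1}\equiv G_0(I+K^X)$, and likewise for $Y$. Now
\[
I-K^XK^Y=(I+K^X)\big\{(I+K^X)^{-1}+(I+K^Y)^{-1}-I\big\}(I+K^Y).
\]
The middle factor is $\equiv(2G_0-1)I-G_0\zeta H_n=(2G_0-1)(I-zH_n)$. Taking logarithms of determinants gives
\[
\log F_n\equiv\log\det(I-zH_n)+n\varphi,\qquad\varphi=\log(1-B^2)+2\sum_{k\ge1}w_0^{*k}\zeta^k/k.
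\]
Differentiating with $z=\zeta/(1+B)$ gives $z\,d\varphi/dz=2B/(1-B)=2(G_0-1)$. Compare the coefficients of $z^k$.
\end{proof}

\subsection*{A.4. Diagrams}
Choose $\delta\in(0,1)$ with $(1-\delta)(p-1)>1$. Put $N=n^{1-\delta}$ and $b=c_n\one\{c_n\le N\}$. By (C1), $\|c_n-b\|_1=o(1/n)$ and $\|c_n-b\|_2\to0$.

Let $\Omega'_n$ be the event that every open arc of length $h$ contains more than $ML$ of the $U_i$ and more than $ML$ of the $V_i$. Let $\Omega_n$ be the event that $\Omega'_n$ holds and $c_n(U_i,V_i)\le N$ for all $i$. Chernoff's bound, applied to $\lceil3/h\rceil$ fixed equal arcs, shows that $P(\Omega_n)\to1$. On $\Omega_n'$, if $K^X_{ii'}\ne0$, then $U_i$ and $U_{i'}$ are within distance $h$ and $K^X_{ii'}=K_{1+\nu}$. Here $\nu<ML$ is the number of sample points in the short open arc between them.

A \emph{diagram} on a set $S\subset\{1,\dots,n\}$ of $s$ points is a pair of partitions of $S$, into $X$-clusters and $Y$-clusters, in which no cluster has size one. We view it as a bipartite multigraph whose nodes are the clusters and whose edges are the points. Its \emph{excess} $\omega$ is $s$ minus the number of clusters. Clusters of size two are \emph{pairs}, and larger ones are \emph{hubs}. The positions $(u_i,v_i)_{i\in S}$ \emph{induce} the diagram if the $X$-clusters are the connected components of $S$ under the relation $|u_i-u_{i'}|\le h$, and likewise for $Y$.

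The sum of $(\text{size}-2)$ over all clusters is $2\omega$. A connected diagram of excess $0$ is therefore a cycle of pairs, which we call a \emph{ring}. A connected diagram of excess $\omega\ge1$ consists of $x\le2\omega$ hubs joined by $y=x+\omega\le3\omega$ \emph{chains}, that is, paths whose interior nodes are pairs. It has $s-y$ pairs, and its hub sizes sum to $2y$. It is determined by the kinds of its hubs, the ends and lengths of its chains, and the labels along them. For $s\le2L$ there are thus at most $n^sL^{C\omega}$ such diagrams.

\begin{Lem}\label{lem3}
Take a connected diagram with $s\le2L$ points and excess $\omega\ge1$, and attach the following factors.
\begin{itemize}
\item To each point, a kernel $\beta_i(u_i,v_i)$ with $0\le\beta_i\le N$, both marginals at most $1$, and $\|\beta_i\|_2\le C_0$.
\item To each pair, an even nonnegative function of the difference of its two coordinates, with integral at most $1/n$.
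\item To each hub, the indicator that its coordinates have diameter at most $2Lh$.
\end{itemize}
Suppose $\|\beta_i\|_2\le\varepsilon\le1$ at $s_1$ points that make up whole chains. Then the integral of the product of all factors is at most
\[
n^{-s}\,\varepsilon^{\delta s_1/4}\,\big(\varepsilon^{-2}L^Cn^{-\delta/2}\big)^\omega.
\]
\end{Lem}
\begin{proof}
Let $\psi$ be the uniform density on $[-4Lh,4Lh]$. The indicator of a hub of size $d$ is at most $2(8Lh)^{d-1}\int\prod_i\psi(u_i-u)\,du$, where $u$ is a new center variable. Remove these prefactors, and a factor $1/n$ from each pair. Together they are at most
\[
L^{C\omega}n^{-(2y-x)-(s-y)}=L^{C\omega}n^{-s-\omega}.
\]
Integrating along the chains leaves an integral $\mathcal I$ over the centers, with one kernel for each chain. Each chain kernel has marginals at most $1$ and is bounded by $N$.

Keep a spanning tree of chains and one further chain, and bound the other $\omega$ kernels by $N$. Integrate out the leaves one at a time. What remains is a trace containing at least two of the $\beta_i$. Hence $\mathcal I\le C_0^2N^\omega$.

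The rows and columns of $\beta_i$ have squared $L^2$ norm at most $N$. A chain of $\ell$ points with $\|\beta_i\|_2\le\varepsilon$ therefore has kernel at most $N\varepsilon^{\ell-2}$. Bounding every chain kernel by its supremum gives $\mathcal I\le\varepsilon^{s_1}(N/\varepsilon^2)^{3\omega}$.

Take the geometric mean of the two bounds with weights $1-\delta/4$ and $\delta/4$, and use $N^{1+\delta/2}\le n^{1-\delta/2}$.
\end{proof}

Now take $\beta_i=b$, $\varepsilon=1$, and the pair function $\one\{|\cdot|\le h\}/(2L^2)$. For fixed $s$, Lemma \ref{lem3} and the trace bound give
\begin{equation}\label{rare}
n^s\int_{\mathcal E}\prod_{i=1}^sb(u_i,v_i)=
\begin{cases}O(L^Cn^{-\delta/2}),&\omega\ge1,\\O(L^C),&\omega=0,\end{cases}
\end{equation}
where $\mathcal E$ is the set of positions that induce a given connected diagram of excess $\omega$.

\subsection*{A.5. The second moment of the determinant}
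\begin{Lem}\label{lem4}
For each $0<r<z_*$ there is a constant $C_r$ such that $E[\Delta_k^2\one_{\Omega_n}]\le C_rr^{-2k}$ for all large $n$ and all $k\le L$.
\end{Lem}
\begin{proof}
In this proof the numbers $K_j,\kappa,\sigma_m$ are evaluated at $\zeta(r)$. Thus $\sigma_m\le\sigma_2<1$ for $m\ge2$. Fix $\varepsilon\in(0,1)$ with $3(1+\kappa)\varepsilon^{\delta/4}\le1/2$, and take $q$ and $a=a_n$ from (C2).

\emph{Step 1: cancellation.} By the Cauchy-Binet formula,
\[
F_n=\sum_{|I|=|J|}(-1)^{|I|}\det K^X[I,J]\,\det K^Y[J,I].
\]
Only sets with $|I|+|J|\le k$ contribute to $\Delta_k$. So $E[\Delta_k^2\one_{\Omega_n}]$ is a signed sum, over $(I,J,I',J')$, of the integrals $\int\Phi\,\one_{\Omega_n'}\prod_{i=1}^nb(u_i,v_i)$, where
\[
\Phi=[z^k]\big(\det K^X[I,J]\det K^Y[J,I]\big)\cdot[z^k]\big(\det K^X[I',J']\det K^Y[J',I']\big).
\]
The set $S=I\cup J\cup I'\cup J'$ has $s\le2L$ points. The \emph{multiplicity} of a point is the number of the four sets that contain it. A point of multiplicity one is \emph{single}.

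Let $i,i'$ be single points of the same set. Exchanging $v_i$ and $v_{i'}$ exchanges two rows or two columns of one minor of $K^Y$. It leaves the other three minors and $\Omega_n'$ unchanged. Hence it changes the sign of $\Phi$.

Write $b=a+(b-a)$ at every single point and expand. Suppose that in some term $m>q$ single points of one set carry $a$. Averaging over the permutations of their $v$-coordinates replaces $\prod a(u_i,v_i)$ by $\det[a(u_i,v_{i'})]/m!$. This vanishes because $a$ has rank at most $q$. So in each surviving term at most $4q$ points carry $a$. Define
\[
\beta=\tfrac13\big(|b-a|+\varepsilon a/(2C_0)\big).
\]
For large $n$ we have $\beta\le N$, both marginals of $\beta$ are at most $1$, and $\|\beta\|_2\le\varepsilon$. The absolute values of the surviving products sum to at most $(2C_0/\varepsilon)^{4q}\prod_{i\text{ single}}3\beta(u_i,v_i)$.

\emph{Step 2: reduction to diagrams.} The entries of $K^X,K^Y$ have nonnegative coefficients. Hence $|\Phi|$ is at most $r^{-2k}$ times the product of the four permanents at $z=r$. Expand the permanents over bijections $I\to J$ and $I'\to J'$ for $K^X$, and $J\to I$ and $J'\to I'$ for $K^Y$. On $\Omega_n'$ a term is nonzero only if the bijections have no fixed points, $S$ induces a diagram, and the bijections act within its $X$-clusters and $Y$-clusters respectively. Call the four sets and the four bijections a \emph{marking} of the diagram.

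In a pair $\{i,i'\}$ the bijections can only send each point to the other. Thus $i\in I$ if and only if $i'\in J$, and likewise for $I',J'$ and with $i,i'$ exchanged. So the sets containing one point determine the sets containing its partner. The two points have the same multiplicity $m$, and the pair has weight at most $K_{1+\nu}^m\one\{\nu<ML\}$.

It follows that single points make up whole chains or whole rings, and that a ring has at most $15$ markings. A connected diagram of excess $\omega\ge1$ has at most $15^{3\omega}(2L)^{12\omega}$ markings, because its hub sizes sum to at most $6\omega$. We bound all weights inside hubs by $1$.

\emph{Step 3: the points outside $S$.} Replace $b$ by the larger $c_n$ at these points, and fix the positions in $S$. Each pair $\alpha$ defines a strip in the square, over an arc of length $\ell_\alpha\le h$. The strips contain no point of $S$, and parallel strips are disjoint. By H\"older's inequality, the region where strips cross has probability at most
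\begin{equation}\label{cross}
C_0(Lh)^{2-2/p}=O(L^Cn^{-1-\delta_1}),\qquad\delta_1=1-2/p>0.
\end{equation}
Let $\nu_\alpha'\le\nu_\alpha$ count the points in strip $\alpha$ that lie outside this region. Since $K_j$ is nonincreasing in $j\ge1$, replacing $\nu_\alpha$ by $\nu'_\alpha$ can only increase the weights. The $\nu'_\alpha$ are multinomial, with cell probabilities $p_\alpha\le\ell_\alpha$ and $\sum(\ell_\alpha-p_\alpha)=o(1/n)$. For $1\le j_\alpha\le ML$ and large $n$,
\begin{align*}
P(1+\nu'_\alpha=j_\alpha\text{ for all }\alpha)
&\le\exp\Big\{-\Big(n-s-\sum j_\alpha\Big)\sum p_\alpha\Big\}\prod_\alpha\frac{(n\ell_\alpha)^{j_\alpha-1}}{(j_\alpha-1)!}\\
&\le2\prod_\alpha2\phi_{j_\alpha}(n\ell_\alpha).
\end{align*}
Up to one overall factor $2$, a pair of multiplicity $m$ thus receives the function $\sum_{j\ge1}2K_j^m\phi_j(n\,\cdot)$, whose integral is at most $\sigma_m/n$.

\emph{Step 4: summation.} Drop all restrictions on the positions, except that hubs have diameter at most $2Lh$. The integrals then factor over connected components. Hence
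\[
r^{2k}E[\Delta_k^2\one_{\Omega_n}]\le2(2C_0/\varepsilon)^{4q}e^{\Sigma},
\]
where $\Sigma$ is the sum of the integrals over connected marked diagrams with at most $2L$ points.

There are at most $n^s$ rings with $s$ points. By the trace bound, the integral of a ring is at most $n^{-s}C_0^2\sigma_2^s$ if its multiplicity is at least two. It is at most $n^{-s}(3\kappa\varepsilon)^s$ if its points are single. Rings therefore contribute a bounded amount to $\Sigma$.

A diagram of positive excess with $s_1$ single points has at most $s_1$ pairs of multiplicity one. After a factor $\{3(1+\kappa)\}^{s_1}$ is removed, Lemma \ref{lem3} applies, and $\varepsilon^{\delta s_1/4}$ absorbs this factor. These diagrams contribute at most $2L\sum_{\omega\ge1}(\varepsilon^{-2}L^Cn^{-\delta/2})^\omega=o(1)$.
\end{proof}

For $r'<r$, Lemma \ref{lem4} bounds $E[\one_{\Omega_n}\sup_{|z|\le r'}|P_n|]$ uniformly in $n$. By Montel's theorem, $(P_n)$ is tight for locally uniform convergence on $\mathbb D$.

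\subsection*{A.6. The zeros of the limit}
With $\kappa$ and $\kappa_t$ evaluated at $\zeta(z)$, define the analytic function
\[
\mathcal D(z)=(1-\kappa^2)\prod_{l\ge1}(1-\rho_l^2\kappa_t^2),\qquad z\in\mathbb D.
\]

\begin{Lem}\label{lem5}
Every subsequential limit in law $F$ of $(P_n)$ almost surely has the same zeros in $\mathbb D$ as $\mathcal D$, with the same multiplicities.
\end{Lem}
\begin{proof}
Fix $k\ge1$ and $0<r<z_*$. Call a ring $\mathcal C$ \emph{present} if its points induce it and $c_n\le N$ at each of them. Put $K_{\mathcal C}=\prod_\alpha K_{1+\nu_\alpha}$, where the product runs over its pairs.

By \eqref{rare}, with probability tending to $1$, the event $\Omega_n$ holds and no set of at most $k$ points induces a connected diagram of positive excess. Every closed alternating walk of at most $k$ steps with nonzero weight then goes around one present ring, say $l$ times. Such a walk is determined by $l$ and its starting point. Therefore
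\begin{equation}\label{logF}
-[z^k]\log F_n=[z^k]\sum_{m\ge1}\frac{\tr(K^XK^Y)^m}{m}=2[z^k]\sum_{\mathcal C\text{ present}}\ \sum_{l\ge1}\frac{K_{\mathcal C}^l}{l}.
\end{equation}

A ring with $2m$ points can be listed in $2m$ ways as $(i_1,\dots,i_{2m})$, with $X$-pairs $\{i_1,i_2\},\{i_3,i_4\},\dots$ and $Y$-pairs $\{i_2,i_3\},\dots,\{i_{2m},i_1\}$. Let $N_{\mathbf j}$ count the listings of present rings whose successive pairs have $1+\nu_\alpha=j_\alpha$. We claim that
\begin{equation}\label{moments}
EN_{\mathbf j}=4^m\Gamma_n(\mathbf j)+o(1).
\end{equation}
We also claim that the expected number of ordered pairs of such listings on distinct rings, for $\mathbf j$ and $\mathbf j'$, is $4^{m+m'}\Gamma_n(\mathbf j)\Gamma_n(\mathbf j')+o(1)$.

If two distinct present rings share a point, or come within distance $h$ in one coordinate, their union induces a connected diagram of positive excess. By \eqref{rare} such pairs contribute $o(1)$. Now fix the positions of one ring, or of two separated rings. By \eqref{cross} and Poisson approximation of the multinomial law, the $\nu_\alpha$ are within total variation $O(L^Cn^{-\delta_1})$ of independent Poisson variables with means $n\ell_\alpha$. By \eqref{rare} this error integrates to $o(1)$. Also by \eqref{rare}, the requirement that no further points of the rings be within distance $h$ can be dropped at cost $o(1)$. Each ring now gives the integral $n^{2m}\int\prod b\,\prod_\alpha2\phi_{j_\alpha}(n\ell_\alpha)\one\{\ell_\alpha\le h\}$. This is $4^m\Gamma_n(\mathbf j)$ with $b$ in place of $c_n$. Since $\|c_n-b\|_2\to0$, both claims follow.

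The part of \eqref{logF} with $l=1$ is the finite sum
\[
Z=\sum_m\frac1m\sum_{\mathbf j}N_{\mathbf j}\,f(\mathbf j),\qquad f(\mathbf j)=[z^k]\prod_\alpha K_{j_\alpha}.
\]
By \eqref{moments} and (C3),
\[
EZ\to[z^k]\sum_{m\ge1}\frac1m\Big(\kappa^{2m}+\kappa_t^{2m}\sum_{l\ge1}\rho_l^{2m}\Big)=-[z^k]\log\mathcal D.
\]
In $\mathrm{Var}\,Z$ only coinciding rings contribute in the limit. We have $\Gamma_n\le C_0^2$ and $0\le f(\mathbf j)\le r^{-k}\prod_\alpha K_{j_\alpha}(\zeta(r))$. Hence
\[
\limsup_n\mathrm{Var}\,Z\le2C_0^2r^{-2k}\sum_{m\ge1}\sigma_2(\zeta(r))^{2m}.
\]
The part of \eqref{logF} with $l\ge2$ is nonnegative. Since $\sigma_l\le\sigma_2^{l/2}$, its limiting mean is at most $C_0^2r^{-k}\sum_{m\ge1}\sum_{l\ge2}\sigma_2(\zeta(r))^{lm}$. Both series converge.

Let $\alpha_k=[z^k]\log(F/\mathcal D)$. By Fatou's lemma, $E|\alpha_k|\le C_rr^{-k}$, with $C_r$ independent of $k$. This holds for every $r<z_*$, so $\sum\alpha_kz^k$ almost surely converges on $\mathbb D$. Thus $F=\mathcal D\exp(\sum\alpha_kz^k)$ on $\mathbb D$.
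\end{proof}

\subsection*{A.7. Proof of Theorem \ref{thm4}}
It suffices to find, within each subsequence, a further one along which the conclusion holds. By tightness and Skorokhod's representation we may assume that $P_n\to F$ locally uniformly, almost surely. Each $H_n$ takes finitely many values, so it can be realized on the same probability space. We fix an outcome.

Choose $r<z_*$ such that $\mathcal D$ has no zero on $|z|=r$. Let $1/\mu_1,\dots,1/\mu_J$ be its zeros in $|z|<r$, and choose $R$ with $1/r<R<\min_j|\mu_j|$. By Lemma \ref{lem5} and Hurwitz's theorem, on $|z|\le r$ the polynomial $P_n$ equals $\prod_j(1-\mu_{n,j}z)$ times a function with a uniformly bounded analytic logarithm. Here $\mu_{n,j}\to\mu_j$. Lemma \ref{lem2} and Cauchy's estimate give
\[
\sum_i\lambda_i^k=\sum_j\mu_{n,j}^k+O(nLr^{-k}),\qquad1\le k\le L.
\]
Let $k$ be the largest even integer not exceeding $L-2J$. For polynomials $\Pi$ of degree at most $J$ with bounded coefficients, it follows that
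\begin{equation}\label{filter}
\sum_i\lambda_i^k\,\Pi(\lambda_i)^2=\sum_j\mu_{n,j}^k\,\Pi(\mu_{n,j})^2+O(nLr^{-k}).
\end{equation}
First take the real polynomial $\Pi_n(x)=\prod_j(x-\mu_{n,j})$. The left side has nonnegative terms and is $O(nLr^{-k})$. Since $k\sim\log^2n$, every eigenvalue with $|\lambda_i|\ge R$ is within $e^{-c'L}$ of some $\mu_{n,j}$, for a constant $c'>0$.

Next we count these eigenvalues. Pass to a subsequence along which each $L|\mu_{n,j}-\mu_{n,j'}|$ either tends to $0$ or stays bounded away from $0$. The first case defines an equivalence relation. Take a class $\mathcal J$, one of its roots $\mu$, and $\Pi(x)=\prod_{j\notin\mathcal J}(x-\mu_{n,j})$. Put $\Theta=\mu^k\Pi(\mu)^2$, so that $|\Theta|\ge|\mu|^kL^{-2J}/C$. The terms of \eqref{filter} are as follows.
\begin{itemize}
\item Each root in $\mathcal J$, and each eigenvalue within $e^{-c'L}$ of such a root, contributes $(1+o(1))\Theta$, uniformly. The other roots contribute $0$.
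\item The eigenvalues of modulus below $R$ contribute $O(nR^k)=o(|\Theta|)$.
\item The remaining eigenvalues are at distance at least $1/(CL)$ from the roots in $\mathcal J$. They satisfy $|\Pi(\lambda_i)|^2\le CL^{2J}\Pi_n(\lambda_i)^2$, so they contribute $O(nL^{2J+1}r^{-k})=o(|\Theta|)$.
\end{itemize}
Dividing by $\Theta$ shows that exactly $|\mathcal J|$ eigenvalues lie near this class. Hence exactly $J$ eigenvalues have modulus at least $R$, and they converge to $\mu_1,\dots,\mu_J$. In particular the $\mu_j$ are real. We may take $R$ arbitrarily close to $\lambda_*$.

The positive zeros of $\mathcal D$ are the solutions of $\kappa=1$ and of $\rho_l\kappa_t=1$. Each is a simple zero of its factor, because the series have nonnegative coefficients. Their reciprocals are $2$ and the numbers $\Lambda(\zeta_l)$ with $\zeta_l<\zeta_*$. For $z<0$ we have $-1<\zeta<0$. Writing $\widehat w\in[-1,1]$ for the Fourier series of $w$, we get $G_0=(2\pi)^{-1}\int_0^{2\pi}(1-\zeta\widehat w)^{-1}>(1-\zeta)^{-1}$. So $-1<\kappa<0$ by \eqref{walk}, and $\mathcal D$ has no negative zero when $t=1$.

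It remains to show that $\lambda_l\ge\lambda_*-o(1)$ for each fixed $l$. By Lemma \ref{lem2}, $n^{-1}\tr H_n^k\to m_k$ for each $k\ge1$. The empirical spectral law therefore converges to a law $\varpi$ on $[-\lambda_*,\lambda_*]$ with $\int(1-zx)^{-1}d\varpi(x)=2G_0(\zeta(z))-1$. The derivative of the right side diverges as $z\uparrow z_*$, so $\lambda_*$ belongs to the support of $\varpi$. Every neighborhood of $\lambda_*$ thus contains a positive fraction of the eigenvalues. \qed

\subsection*{A.8. Proof of Proposition \ref{prop1}}
Partition $[0,1]$ into intervals $I$, with $l$ intervals of length $2^{-l-1}$ for each $l\ge1$. Let
\[
c=1-\varepsilon+\varepsilon\sum_I|I|^{-1}\one_{I\times I}.
\]
This copula density lies in $L^p$ for $p<2$, since $\sum_ll\,2^{-l(2-p)}<\infty$. On centered functions its operator is $\varepsilon$ times a nonzero projection, so $\rho_1=\varepsilon$.

Fix $m$, and choose $l$ such that $x=n2^{-l-1}\in[1,2)$. For each interval $I$ of length $x/n$, consider the event that exactly $m$ observations fall in $I\times I$ and no other observation has a coordinate in $I$. It has probability $(1+o(1))e^{-(2-\varepsilon)x}(\varepsilon x)^m/m!$. Two such events have joint probability asymptotic to the square of this, since the regions involved overlap in mass $O(n^{-2})$. As $l\to\infty$, Chebyshev's inequality shows that one of the events occurs with probability tending to $1$.

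The $m$ observations are then consecutive in both orders. Their indicator vector $v$ satisfies $2v^\top v-v^\top H_nv\le4M$. Centering $v$ gives $\lambda_1\ge2-4M/m-o(1)$, and $m$ is arbitrary. \qed

\subsection*{A.9. Proof of Theorem \ref{thm2}}
By Theorem \ref{thm1}, the null quantile tends to $\lambda_*$, while under the alternative $\lambda_1\to\Psi(\rho_1)>\lambda_*$. This proves the first claim.

Write $k=k_n$, $U_i=(a_i+U_i')/k$ and $V_i=(b_i+V_i')/k$. Here $a_i,b_i$ are uniform on $\{0,\dots,k-1\}$, the pair $(U'_i,V'_i)$ has density $c$, and these three are independent. Replacing the $V'_i$ by fresh uniform variables gives a null sample. Only the relative $Y$-order of points with equal $b_i$ can change. The largest group of such points has size $O_P(n/k+\log n)=o_P(\sqrt n)$, and this bounds the change in every rank. Hence $S_n,\tau_n,Q_n$ and $\xi_n(X,Y)$ change by $o_P(n^{-1/2})$. Replacing the $U_i'$ instead handles $\xi_n(Y,X)$.

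The last three statistics are $U$-statistics with bounded kernels that depend only on rank patterns. Under $H_0$ each kernel has conditional mean zero given one argument \cite{DHS}. Let $\Delta$ be the difference between the kernels of the original and the null sample. It vanishes unless two of its $b_i$ coincide, so $E\Delta^2=O(1/k)$.

Condition on all the variables of the first argument. The null kernel has conditional mean zero. So does the hybrid kernel in which only the other arguments are resampled. Given also the $a_i$ and $b_i$, the hybrid and original patterns have the same law if the $a_i$ are distinct or if the $b_i$ are distinct. The remaining event has probability $O(k^{-2})$. Thus the conditional mean of $\Delta$ is uniformly $O(k^{-2})$. By Hoeffding's variance formula, the two $U$-statistics differ by $O(k^{-4}+n^{-2}k^{-1})=o(n^{-2})$ in mean square. \qed

\subsection*{A.10. Proof of Theorem \ref{thm3}}
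Put
\[
t=\frac1{1+2\gamma},\qquad\chi=\sum_{j\ne0}t^{2|j|}=\frac1{2\gamma(1+\gamma)}.
\]
The threshold is $\rho^2\chi=1$. The processes $f,g$ have covariance $e^{-2\gamma n|x|}$, so their integrals $\bar f,\bar g$ have variance $O(1/n)$. The normalizing constant in \eqref{model} is $Z=1+\rho\bar f\bar g$.

\medskip\noindent\textbf{Part (a).} We check (C1)--(C3) given $f,g$. The marginal densities tend to $1$ uniformly, in probability. The copula density has rank at most $2$, and it is at most $3$ with probability tending to $1$. This gives (C1) and (C2).

In the integral $\Gamma_n(\mathbf j)$, change variables back to $(x,y)$. Distances change by factors $1+o_P(1)$. The supremum of $|\phi_j(ux)-\phi_j(x)|$ over $|u-1|\le\eta$ has an integral that tends to $0$ with $\eta$. Up to $o_P(1)$ we may therefore compute $\Gamma_n$ with the kernel $1+\rho f(x)g(y)$. We have $\langle1,A_j1\rangle\to1$ and $\langle1,A_jf\rangle\to0$ in probability. By the ergodic theorem,
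\[
\langle f,A_jf\rangle\to\int\phi_j(x)e^{-2\gamma|x|}dx=t^j
\]
in probability, and the same holds for $g$. Expanding the trace gives (C3) with $\rho_1=\rho$ and $\rho_2=0$. Every subsequence has a further one along which these countably many limits hold almost surely. So Theorem \ref{thm4} applies conditionally on $f,g$.

It remains to find $w$ and $\zeta$ with
\begin{equation}\label{goal}
\sigma_2(\zeta)<1<\rho\kappa_t(\zeta),
\end{equation}
since the limit of $\lambda_1$ then exceeds its null limit $\lambda_*$. Put $a=\chi^{-1/2}$, so that $a<\rho<1$. Consider the sequence equal to $1$ at $0$ and to $at^{|j|}$ at $j\ne0$. With $P=1+t^2-2t\cos\vartheta$, its Fourier series is $1-a+a(1-t^2)/P>0$. The reciprocal of this is
\[
\frac1{1-a}\left\{1-\frac{a(1-t^2)}{(1-a)P+a(1-t^2)}\right\}.
\]
Away from $j=0$, its Fourier coefficients are a negative multiple of $s^{|j|}$, for some $s\in(0,1)$. The reciprocal is thus a positive multiple of $1-\zeta\widehat w$, where $w_j\propto s^{|j|}\one\{j\ne0\}$ and $\zeta>0$. Positivity at $\vartheta=0$ gives $\zeta<1$.

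For this $w$ and $\zeta$ we have $K_j=at^{|j|}$. Hence $\sigma_2=1$ and $\rho\kappa_t=\rho\sqrt\chi>1$. Decreasing $\zeta$ slightly gives \eqref{goal}. For fixed $\zeta<1$ the map $w\mapsto(K_j)$ is continuous in $\ell^1$. So \eqref{goal} persists for all admissible weights close enough to $w$, including its normalized truncations at large $M$.

\medskip\noindent\textbf{Part (b).} We use a truncated second moment. In the \emph{reference model}, the sample is uniform on the square and independent of $f,g$. Let $f_i$ and $g_i$ be the values of $f$ and $g$ at the $i$th smallest $X$ and the $i$th smallest $Y$. In this model $\pi$, $(f_i)$ and $(g_i)$ are independent, and $\pi$ is uniform. The alternative has density $Z^{-n}\prod_i(1+\rho f_ig_{\pi(i)})$ with respect to it.

Under the alternative and given $f,g$, the sum $\sum f_i$ has mean $n(\bar f+\rho\bar g)/Z$ and variance at most $n$. Thus $\sqrt n\bar f$, $\sqrt n\bar g$, $n^{-1/2}\sum f_i$ and $n^{-1/2}\sum g_i$ have bounded second moments. Outside an event of probability $O(A^{-2})$ all four are at most $A$ in modulus, and then $Z^{-n}\le C_A$. From now on expectations refer to the reference model. Put
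\[
\mathcal L(\pi)=E\Big[\prod_i(1+\rho f_ig_{\pi(i)})\,\one\big\{|\textstyle\sum f_i|,|\sum g_i|\le A\sqrt n\big\}\ \Big|\ \pi\Big].
\]
By the Cauchy-Schwarz inequality, a rank test of size $\alpha_n$ has power at most $O(A^{-2})+C_A(\alpha_nE\mathcal L^2)^{1/2}$. It suffices to bound $E\mathcal L^2$ for each fixed $A$.

Take independent copies $(f_i')$ and $(g_i')$, and put $x_i=f_if_i'$ and $y_i=g_ig_i'$. With $\rho'=2\rho/(1+\rho^2)<1$,
\begin{equation}\label{split}
(1+\rho f_ig_j)(1+\rho f'_ig'_j)=(1+\rho^2x_iy_j)\,\big(1+\rho'f_ig_j\one\{x_i=y_j\}\big).
\end{equation}
Let $e_k$ denote the $k$th elementary symmetric polynomial, and let $\mathcal E=\{|\sum x_i|>n/2\}$.

\emph{Step 1: the second factor in \eqref{split}.} For $v\in\{-1,1\}^m$ put $V(v)=\sum_k\rho'^ke_k(v)^2/\binom mk$. This is the average of $\prod(1+\rho'v_iv_i')$ over the rearrangements $v'$ of $v$. It is therefore a ratio of two probabilities. The numerator is the probability that independent sign flips, each of probability $(1-\rho')/2$, preserve $\sum v_i$. The denominator is the probability that $m$ fair signs have sum $\sum v_i$. For $m\ge1$, the standard binomial bounds show that the first is at most $Cm^{-1/2}$ and the second is at least $(2m)^{-1/2}\exp\{-(\sum v_i)^2/m\}$. Hence
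\begin{equation}\label{slice}
V(v)\le C\exp\big\{(\textstyle\sum v_i)^2/m\big\}.
\end{equation}
For the empty vector, $V=1$.

Condition on the four sign vectors and on the $2\times2$ table of the values $(x_i,y_{\pi(i)})$. This fixes the product of the first factors in \eqref{split}. For each sign $\epsilon$, the permutation $\pi$ restricts to a uniform partial matching of some size $n_\epsilon$ between $\{x=\epsilon\}$ and $\{y=\epsilon\}$. The two matchings are independent. Let $v,v'$ be the restrictions of $(f_i),(g_i)$ to these two sets, with lengths $m,m'\ge n_\epsilon$. The mean product of the second factors over this matching is
\[
\sum_k\binom{n_\epsilon}k\rho'^k\,\frac{e_k(v)}{\binom mk}\,\frac{e_k(v')}{\binom{m'}k}\le\{V(v)V(v')\}^{1/2}.
\]
Under the truncation, $|\sum v_i|=|\sum f_i+\epsilon\sum f_i'|/2\le A\sqrt n$. Outside $\mathcal E$ we have $m\ge n/4$, so \eqref{slice} gives $V(v)\le C_A$. On $\mathcal E$ it gives $V(v)\le Ce^{A\sqrt n}$, because $|\sum v_i|\le m$. The same bounds hold for $v'$.

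For a function $\psi$ on $\{-1,1\}^n$ and $0\le r\le1$, define
\[
\|\psi\|_{(r)}^2=E\Big[\psi(x)\psi(y)\prod_i(1+rx_iy_{\pi(i)})\Big]=\sum_kr^k\,\frac{\{E[\psi(x)e_k(x)]\}^2}{\binom nk}.
\]
The second expression shows that this is a seminorm. The first shows that it is monotone on nonnegative functions. We have proved that
\begin{equation}\label{second}
(E\mathcal L^2)^{1/2}\le C_A\big(\|1\|_{(\rho^2)}+e^{A\sqrt n}\,\|\one_{\mathcal E}\|_{(\rho^2)}\big).
\end{equation}

\emph{Step 2: the main term.} Products of an odd number of the $f_i$ have mean zero. For $i_1<\dots<i_{2l}$, put $d=\sum_j(i_{2j}-i_{2j-1})$. Then $Ef_{i_1}\cdots f_{i_{2l}}=Ee^{-2\gamma nW}$, where $W$ is a sum of $d$ uniform spacings. The product of $W$ and an independent Gamma$(n+1)$ variable is Gamma$(d)$. Jensen's inequality therefore bounds the expectation by $t_n^d$, where $t_n=\{1+2\gamma n/(n+1)\}^{-1}\to t$. The corresponding moment of $x$ is the square of this expectation.

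At most $\binom{n-l}l$ index sets have given gaps $i_{2j}-i_{2j-1}$. Put $\chi_n=2t_n^2/(1-t_n^2)$, which tends to $\chi$. Summing over the gaps gives
\begin{equation}\label{ek}
0\le Ee_{2l}(x)\le\binom{n-l}l(\chi_n/2)^l.
\end{equation}
Fix $r$ with $\rho^2<r<\min(1,1/\chi)$. Since $\binom{n-l}l^2\le\binom{2l}l\binom n{2l}$, for large $n$ we get
\[
\|1\|_{(\rho^2)}^2\le\|1\|_{(r)}^2\le\sum_{l\ge0}\binom{2l}l(r\chi_n/2)^{2l}=(1-r^2\chi_n^2)^{-1/2}\le C.
\]

\emph{Step 3: the exceptional set.} By \eqref{ek}, $E\prod(1+ux_i)\le e^{nu^2\chi_n/2}$. For small fixed $u>0$, this product is at least $e^{nu/4}$ when $\sum x_i>n/2$. By Markov's inequality and symmetry, $P(\mathcal E)\le2e^{-c'n}$ for some $c'>0$. Split the series for the seminorm at $k=\eta n$, and use $|e_k|\le\binom nk$ and $\|\one_{\mathcal E}\|_{(r)}\le\|1\|_{(r)}$. This gives
\[
\|\one_{\mathcal E}\|_{(\rho^2)}^2\le P(\mathcal E)^2\sum_{k\le\eta n}\binom nk+C(\rho^2/r)^{\eta n}.
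\]
For small $\eta>0$ both terms are exponentially small in $n$. The right side of \eqref{second} is therefore bounded. \qed

\begin{thebibliography}{99}
\bibitem{Hoeffding} Hoeffding, W. (1948). A non-parametric test of independence. \textit{Annals of Mathematical Statistics}, 19(4): 546-557.
\bibitem{BKR} Blum, J. R., Kiefer, J. \& Rosenblatt, M. (1961). Distribution free tests of independence based on the sample distribution function. \textit{Annals of Mathematical Statistics}, 32(2): 485-498.
\bibitem{BD} Bergsma, W. \& Dassios, A. (2014). A consistent test of independence based on a sign covariance related to Kendall's tau. \textit{Bernoulli}, 20(2): 1006-1028.
\bibitem{chatterjee} Chatterjee, S. (2021). A new coefficient of correlation. \textit{Journal of the American Statistical Association}, 116(536): 2009-2022.
\bibitem{ShiHan} Shi, H., Drton, M. \& Han, F. (2022). On the power of Chatterjee's rank correlation. \textit{Biometrika}, 109(2): 317-333.
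\bibitem{auddy} Auddy, A., Deb, N. \& Nandy, S. (2024). Exact detection thresholds and minimax optimality of Chatterjee's correlation coefficient. \textit{Bernoulli}, 30(2): 1640-1668.
\bibitem{LinHan} Lin, Z. \& Han, F. (2023). On boosting the power of Chatterjee's rank correlation. \textit{Biometrika}, 110(2): 283-299.
\bibitem{AzadkiaDette} Azadkia, M. \& Dette, H. (2026). Kernel estimation of Chatterjee's dependence coefficient. arXiv:2602.14206.
\bibitem{Zhang23} Zhang, Q. (2023). On the asymptotic null distribution of the symmetrized Chatterjee's correlation coefficient. \textit{Statistics \& Probability Letters}, 194.
\bibitem{Zhang24} Zhang, Q. (2024). On the extensions of the Chatterjee-Spearman test. arXiv:2406.16859.
\bibitem{Stein} Steinerberger, S. (2020). Using expander graphs to test whether samples are i.i.d. arXiv:2008.01153.
\bibitem{Korssjoen} Korssjoen, D. G., Li, B., Steinerberger, S., Tripathi, R. \& Zhang, R. (2020). Finding structure in sequences of real numbers via graph theory: a problem list. arXiv:2012.04625.
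\bibitem{Friedman} Friedman, J. (2008). A proof of Alon's second eigenvalue conjecture and related problems. \textit{Memoirs of the American Mathematical Society}, 195(910).
\bibitem{Bordenave} Bordenave, C. (2015). A new proof of Friedman's second eigenvalue theorem and its extension to random lifts. arXiv:1502.04482.
\bibitem{KS} Kesten, H. \& Stigum, B. P. (1966). Additional limit theorems for indecomposable multidimensional Galton-Watson processes. \textit{Annals of Mathematical Statistics}, 37(6): 1463-1481.
\bibitem{BLM} Bordenave, C., Lelarge, M. \& Massouli\'e, L. (2018). Nonbacktracking spectrum of random graphs: community detection and nonregular Ramanujan graphs. \textit{Annals of Probability}, 46(1): 1-71.
\bibitem{SM} Stephan, L. \& Massouli\'e, L. (2020). Non-backtracking spectra of weighted inhomogeneous random graphs. arXiv:2004.07408.
\bibitem{MNS} Mossel, E., Neeman, J. \& Sly, A. (2015). Reconstruction and estimation in the planted partition model. \textit{Probability Theory and Related Fields}, 162: 431-461.
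\bibitem{BCG} Bordenave, C., Chafa\"i, D. \& Garc\'ia-Zelada, D. (2022). Convergence of the spectral radius of a random matrix through its characteristic polynomial. \textit{Probability Theory and Related Fields}, 182: 1163-1181.
\bibitem{CLZ} Coste, S., Lambert, G. \& Zhu, Y. (2022). The characteristic polynomial of sums of random permutations and regular digraphs. arXiv:2204.00524.
\bibitem{MR} Mohanty, S. \& Rajaraman, A. (2025). Eigenvalue bounds for random matrices via zerofreeness. arXiv:2509.25471.
\bibitem{Renyi} R\'enyi, A. (1959). On measures of dependence. \textit{Acta Mathematica Academiae Scientiarum Hungaricae}, 10: 441-451.
\bibitem{ACE} Breiman, L. \& Friedman, J. H. (1985). Estimating optimal transformations for multiple regression and correlation. \textit{Journal of the American Statistical Association}, 80(391): 580-598.
\bibitem{survey} Chatterjee, S. (2022). A survey of some recent developments in measures of association. arXiv:2211.04702.
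\bibitem{DHS} Drton, M., Han, F. \& Shi, H. (2020). High-dimensional consistent independence testing with maxima of rank correlations. \textit{Annals of Statistics}, 48(6): 3206-3227.
\end{thebibliography}
\end{document}
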